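# The optimal degree of permutation invariant features for graphs and higher order tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model built on invariant polynomials can be universal only if those polynomials separate orbits. For sets of $n$ elements the required degree is $n$, but for weighted graphs on $n$ vertices the best known upper bound was cubic. We show that the required degree is $\Theta(n^2)$ for graphs, and $\Theta(n^k)$ for every action of the symmetric group of fixed order $k\ge2$, whatever the number of channels. The upper bounds follow from a new interpolation theorem for unions of orbits. As consequences, point clouds in any dimension $d\geq 2$ require degree $\Theta(n^2)$, with constants independent of $d$, and identifying a mixture of $K$ unlabeled tensors of order $k$ requires moments of order $\Theta(Kn^k)$.

## 1. Introduction

A common way to build a symmetry into a learning algorithm is to compute invariant polynomials of the input and pass them to an unconstrained network. This construction underlies the universality theorems of Yarotsky (2022) and Maron et al. (2019). It is also used directly, through homomorphism counts in graph learning (NT & Maehara, 2020; Puny et al., 2023) and polynomial descriptors in molecular modeling (Shapeev, 2016; Drautz, 2019). In each case one must decide at what degree to truncate. The same question arises when learning from noisy, randomly transformed samples, where the degree sets the exponent of the sample complexity (Bandeira et al., 2020; 2023).

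When the symmetric group $\mathbb S_n$ permutes the entries of a vector, the first $n$ power sums suffice, which is the basis of Deep Sets (Zaheer et al., 2017). The invariants of a weighted graph are much less well understood (Thiéry, 2000). Göbel's (1995) general bound for permutation groups gives degree $O(n^4)$ for graphs and $O(n^{2k})$ for tensors of order $k$. The closest earlier work is that of Hordan et al. (2026), who prove that degree $O(dn^2)$ separates clouds of $n$ points in $\mathbb R^d$. They transfer their bounds to weighted graphs through Gram matrices. There $d=n$, so the bound is cubic. To our knowledge the correct order was not known for graphs, or for any $k\ge2$.

In this paper we determine the order for every fixed $k$. Degree $15n^k$ always suffices, and degree $(1-o(1))(n/k)^k$ is necessary. Up to constants, the answer depends only on the highest order irreducible representation present in the input, and not on the multiplicities. The upper bound also holds for every subgroup of $\mathbb S_n$, and it removes the factor $d$ from the bound for point clouds.

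Some of the ingredients are familiar. Isolating a point by repeatedly conditioning on a minority value is standard in population recovery (Wigderson & Yehudayoff, 2016). For binary data, bounds logarithmic in the order of the group go back to Müller (1977) and Alon et al. (1989). Blum-Smith & Derksen (2025) relate interpolation on generic orbits to degrees of invariants. Our lower bounds use the standard fact that a group element of large order forces invariants of large degree (see Kohls & Kraft, 2010), and we claim no novelty for the quadratic lower bounds. The new step is an amortized analysis of conditioning, which saves a factor of $n$ in the upper bound.

## 2. Permutation actions and separating degree

Throughout, $V$ is a finite dimensional real representation of $\mathbb S_n$, and $[n]=\{1,\dots,n\}$. We have the following cases in mind.

1. **Weighted graphs.** The space $\mathcal G_n$ consists of the symmetric $n\times n$ matrices with zero diagonal. A permutation relabels the vertices.
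2. **Tensors.** Here $x\colon[n]^k\to\mathbb R^c$ has $c$ channels, and $(\pi x)_{i_1,\dots,i_k}=x_{\pi^{-1}(i_1),\dots,\pi^{-1}(i_k)}$. This covers directed graphs with vertex and edge features, hypergraphs and $k$-ary relations.
3. **General representations.** Every $V$ is a direct sum of irreducible representations $S^\lambda$, indexed by the partitions $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ of $n$.
4. **Subgroups.** Sometimes only a subgroup $G\le\mathbb S_n$ is a symmetry. Examples are separate row and column permutations of a matrix (Hartford et al., 2018) and permutations of hidden neurons acting on the weights of a network (Navon et al., 2023).

**Definition 1.** The *order* of $V$ is the largest value of $n-\lambda_1$ among the $S^\lambda$ that occur in $V$.

We use Young's rule in the following form (Sagan, 2001). The representation $S^\lambda$ contains a nonzero vector fixed by $\mathbb S_{\nu_1}\times\mathbb S_{\nu_2}\times\cdots$ if and only if $\lambda$ dominates the partition $\nu$, that is, $\lambda_1+\dots+\lambda_j\ge\nu_1+\dots+\nu_j$ for all $j$. By Frobenius reciprocity, $S^\lambda$ therefore occurs in the space of functions on $k$-tuples of distinct indices exactly when $\lambda_1\ge n-k$. In particular, a space of tensors with $k<n$ indices has order $k$, and $\mathcal G_n$ has order at most 2.

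**Definition 2.** For a group $G$ acting on $V$, the *separating degree* $\operatorname{sep}(G,V)$ is the least $D$ such that any two points in different $G$-orbits are distinguished by a $G$-invariant polynomial of degree at most $D$.

The definition concerns all inputs, including those with repeated weights or nontrivial automorphisms. This is what uniform approximation requires.

## 3. Interpolation on orbits

All our upper bounds come from one statement. A union of $L$ orbits can contain $L\cdot n!$ points, yet polynomials of low degree take arbitrary values on it.

**Theorem 1.** *Let $2\le k\le n$, let $V$ have order at most $k$, and let $Z\subset V$ be a union of at most $L$ orbits of $\mathbb S_n$. Then every function $Z\to\mathbb R$ is the restriction of a polynomial of degree at most $5(L+1)n^k$.*

The proofs are in the appendices. Here we outline the argument for graphs, with $L$ fixed.

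It is enough to find, in every nonempty subset of $Z$, one point that a low degree polynomial isolates from the rest. If an entry takes $v$ values on the current subset, we can condition on one of them at a cost of $v-1$ in degree. Choosing the least frequent value divides the size of the subset by at least $v$. Since there are only $O(n!)$ points, the steps with $v=O(n)$ cost $O(n^2)$ altogether. However, $v$ can be of order $n^2$, and then this argument gives only $O(n^3)$.

For the wider steps we use a different rule. Each label has a list of vertices that it might still denote. If an entry in row $u$ takes many more than $n$ values, then some candidates for $u$ carry many weights that few other candidates carry. We condition on such a weight. Once row $u$ is fixed, these weights shorten the lists of other labels, much as individualizing a vertex refines a coloring in isomorphism testing (Babai, 1981). The lists have total length $O(n^2)$, and their shrinkage pays for the wide steps.

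## 4. Separating invariants

Interpolating the indicator of an orbit and averaging over the group gives an invariant that separates it from a second orbit. The resulting bound has the right order for every representation.

**Theorem 2.** *Let $2\le k\le n$.*

*(a) If $V$ has order at most $k$, then $\operatorname{sep}(G,V)\le15n^k$ for every subgroup $G\le\mathbb S_n$.*

*(b) For fixed $k$ and $n\to\infty$, uniformly over all $V$ of order exactly $k$,*
$$\operatorname{sep}(\mathbb S_n,V)\ge(1-o(1))\,(n/k)^k .$$

*(c) For every $n\ge3$,*
$$n(n-2)/4\le\operatorname{sep}(\mathbb S_n,\mathcal G_n)\le15n^2 .$$

Thus, for fixed $k$, the separating degree of a single channel tensor is linear in its number of entries, whereas Göbel's bound is quadratic in that number.

For graphs the result can be stated in terms of homomorphism features. Given a loopless multigraph $H$, let
$$\hom(H,x)=\sum_{\phi\colon V(H)\to[n]}\ \prod_{ab\in E(H)}x_{\phi(a),\phi(b)} .$$
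It is classical that these numbers together determine $x$ up to isomorphism (Lovász, 2012). Theorem 2 says how many edges the patterns need.

**Corollary 3.** *For $n\ge 3$, two weighted graphs $x,y\in\mathcal G_n$ are isomorphic if and only if $\hom(H,x)=\hom(H,y)$ for every connected $H$ with at most $n$ vertices and at most $15n^2$ edges. Patterns with fewer than $n(n-2)/4$ edges do not suffice.*

Yarotsky's (2022) universal architecture uses generating sets of invariant and equivariant polynomials. Theorem 1 allows both to be replaced by polynomials of degree $O(n^k)$, for any output representation.

**Corollary 4.** *Let $V$ have order at most $k$, with $2\le k\le n$, let $G\le\mathbb S_n$, and let $W$ be a finite dimensional real representation of $G$. Let $J=(J_1,\dots,J_r)$ be a basis of the $G$-invariant polynomials of degree at most $15n^k$. Let $E_1,\dots,E_s$ be a basis of the $G$-equivariant polynomial maps $V\to W$ of degree at most $10n^k$. Then every continuous $G$-equivariant $f\colon V\to W$ can be approximated uniformly on compact sets by maps*
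$$x\mapsto\sum_{j=1}^s h_j(J(x))\,E_j(x),$$
*where $h$ is a ReLU network with one hidden layer.*

Conversely, if both degrees are below $\operatorname{sep}(G,V)$, universality already fails for invariant outputs.

## 5. Point clouds

A cloud $Y\in\mathbb R^{d\times n}$ is acted on by permutations of its columns and by rigid motions. Its Gram matrix transforms by an action of order two, regardless of $d$. Orientation is not visible in the Gram matrix, but it can be recovered with a single determinant.

**Theorem 5.** *Let $d\ge2$ and $n\ge3$, and let $\Gamma$ be one of $O(d)$, $SO(d)$, $E(d)$ and $SE(d)$. Then*
$$n(n-2)/2\le\operatorname{sep}(\Gamma\times\mathbb S_n,\mathbb R^{d\times n})\le30n^2 .$$

For bounded $d$ the upper bound has the same order as that of Hordan et al. (2026). The improvement is in high dimensions, for example when the points are learned embeddings.

## 6. Mixtures of unlabeled tensors

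Suppose that each observation is one of $K$ unknown tensors, relabeled at random and corrupted by noise. The relabeling need not be uniform, and its distribution may depend on the tensor. Let $\mathcal P_K(V)$ be the set of probability measures on $V$ supported on at most $K$ orbits of $\mathbb S_n$. We observe
$$y=x+\sigma\xi,\qquad x\sim\mu\in\mathcal P_K(V),\qquad \xi\sim\mathcal N(0,I),$$
with $x$ and $\xi$ independent.

**Definition 3.** The *moment order* $M_K(V)$ is the least $D$ such that any two members of $\mathcal P_K(V)$ with the same moments up to order $D$ are equal.

Treating $\mu$ as an arbitrary measure with $K\cdot n!$ atoms gives a bound on $M_K(V)$ that is factorial in $n$. The true order is polynomial in $n$ and linear in $K$.

**Theorem 6.** *For fixed $k\ge2$ and $n\to\infty$, uniformly over all $K\geq 1$ and all $V$ of order $k$,*
$$(1-o(1))\,K(n/k)^k\le M_K(V)\le(10K+5)\,n^k .$$
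*The lower bound holds even for uniform relabelings. Moreover, for fixed $V$ and $K$ and as $\sigma\to\infty$, any two distinct members of $\mathcal P_K(V)$ can be tested against each other with error at most $1/3$ from $O(\sigma^{2M_K(V)})$ observations. Some pair requires $\Omega(\sigma^{2M_K(V)})$ observations. The implied constants depend on the pair.*

The passage from moments to sample complexity is known (Bandeira et al., 2020; 2023), and we include a short proof for completeness. What is new is the order of the exponent.

## 7. Conclusions

For every action of $\mathbb S_n$ of fixed order $k\ge2$, complete invariant features require degree $\Theta(n^k)$. The same interpolation theorem gives the optimal order for homomorphism patterns, for point clouds in arbitrary dimension, and for the method of moments.

These are worst case statements about exact identification. They do not bound the cost of evaluating the features or the conditioning of the inverse map. The leading constant for graphs remains open, as does the question of whether polynomials of degree $O(n^k)$ generate the whole ring of invariants.

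## Appendix A: Supporting propositions

Let $2\le k\le n$, and let $\mathcal I$ be the set of $k$-tuples of distinct elements of $[n]$. We first reduce to scalar arrays indexed by $\mathcal I$.

**Proposition 7.** *Let $V$ have order at most $k$, and let $Z\subset V$ be a finite union of orbits. There is a linear equivariant map $V\to\mathbb R^{\mathcal I}$ that is injective on $Z$ and has the following property. For $x,x'$ in the image of $Z$ and $\mathbf i\in\mathcal I$,*
$$x_{\mathbf i}=x'_{\mathbf i}\ \Longrightarrow\ x_{\mathbf j}=x'_{\mathbf j}\ \text{ for every rearrangement }\mathbf j\text{ of }\mathbf i.\tag{1}$$

**Proof.** By Young's rule, $V$ embeds equivariantly in the space of maps $\mathcal I\to\mathbb R^c$ for some $c$. For such a map $z$, set
$$b_{\mathbf i}(z)=\big(z_{i_{\tau(1)},\dots,i_{\tau(k)}}\big)_{\tau\in\mathbb S_k}\in\mathbb R^{c\,k!}.$$
Choose a linear functional $\ell$ that is injective on the finite set $\{b_{\mathbf i}(z):z\in Z,\ \mathbf i\in\mathcal I\}$. The map $z\mapsto(\ell(b_{\mathbf i}(z)))_{\mathbf i}$ is linear and equivariant. On $Z$, its $\mathbf i$'th coordinate determines $b_{\mathbf i}(z)$, and hence $b_{\mathbf j}(z)$ for each rearrangement $\mathbf j$. This gives both injectivity and (1). ∎

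Now let $Z\subset\mathbb R^{\mathcal I}$ be the union of the orbits of $X^1,\dots,X^L$, and assume (1). Put $B=n^{k-1}$. We need three pieces of terminology.

**Labels and candidates.** Elements of $[n]$ are *labels*, and pairs $(l,a)\in[L]\times[n]$ are *vertices*. A *labeling* $\omega=(l,\pi)\in[L]\times\mathbb S_n$ sends the label $u$ to the vertex $\omega(u)=(l,\pi(u))$. It produces the array $x^\omega\in Z$ with entries $x^\omega_{\mathbf i}=X^l_{\pi(i_1),\dots,\pi(i_k)}$. For nonempty $S\subseteq Z$, the *candidates* for $u$ form the set
$$C_S(u)=\{\omega(u):x^\omega\in S\}.$$
We have $1\le|C_S(u)|\le Ln$, and $C_S(u)$ can only shrink when $S$ shrinks.

**Palettes.** For an array $x$ and distinct labels $u,w$, define the sets of values
$$P_x(u)=\{x_{\mathbf i}:i_1=u\},\qquad P_x(u,w)=\{x_{\mathbf i}:i_1=u,\ i_2=w\}.$$
Their sizes are at most $B$ and $n^{k-2}$, respectively. For distinct vertices $\alpha=(l,a)$ and $\beta=(l,b)$ of the same array, put $P(\alpha)=P_{X^l}(a)$ and $P(\alpha,\beta)=P_{X^l}(a,b)$. We call $P(\alpha)$ the *palette* of $\alpha$. Then
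$$P_{x^\omega}(u)=P(\omega(u)),\qquad P_{x^\omega}(u,w)=P(\omega(u),\omega(w)).\tag{2}$$

**Steps.** Suppose the coordinate $\mathbf i$ takes $v\ge2$ values on the current set $T\subseteq Z$. A *step of width $v$* selects one of these values $a$ and replaces $T$ by the nonempty set $\{x\in T:x_{\mathbf i}=a\}$. The step is *narrow* if $v\le4B$, and *wide* otherwise.

The next proposition is the core of the proof. It fixes all the coordinates that begin with one label, and bounds the wide steps in terms of the candidate sets left at the end.

**Proposition 8.** *Let $S\subseteq Z$ be nonempty. Let $R\subset[n]$ be such that every coordinate with first index in $R$ is constant on $S$, and let $u\notin R$. There is a sequence of steps from $S$ to a set $S'$ such that:*

*(i) every coordinate with first index $u$ is constant on $S'$;*

*(ii) each narrow step of width $v$ divides the size of the current set by at least $v$;*

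*(iii) the widths of the wide steps sum to at most*
$$4n^{k-2}\sum_{w\notin R\cup\{u\}}\frac{|C_S(u)|}{|C_{S'}(w)|}.$$

**Proof.** By (1), every coordinate that contains an index from $R$ is constant on $S$. Hence
$$P_0=\bigcup_{r\in R}P_x(u,r)$$
does not depend on $x\in S$. By (2), $P_0$ is contained in the palette of every candidate for $u$. Write $\kappa=|P_0|\le B$.

*Choice of the steps.* Let $T$ be the current set. As long as some coordinate with first index $u$ is not constant on $T$, take a step on such a coordinate. If the step is narrow, select a least frequent value. This gives (i) and (ii).

For a wide step of width $v$, let $s=|C_T(u)|$, and let $m_T(P)$ be the number of vertices in $C_T(u)$ with palette $P$. Call a palette with $m_T(P)>0$ *light* if
$$|P\setminus P_0|<\frac{v}{2s}\,m_T(P).$$
Since $\sum_Pm_T(P)=s$, the light palettes together contain at most $v/2$ values outside $P_0$.

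Call one of the $v$ available values *good* if it lies neither in $P_0$ nor in a light palette. The number $g$ of good values satisfies
$$g\ge v/2-\kappa>2B-\kappa\ge2(B-\kappa)\geq 0.$$
The palette of each candidate contains at most $B-\kappa$ good values. By double counting, some good value lies in the palettes of at most $s(B-\kappa)/g\le s/2$ candidates. We select this value.

Every candidate for $u$ that survives the step has the selected value in its palette. The step therefore at least halves the number of candidates for $u$, and it eliminates all candidates whose palette was light.

*Total width.* Let $S'$ be the final set and $m=|C_{S'}(u)|$. By (i) and (2), all vertices in $C_{S'}(u)$ have the same palette $P_*$. Put $\delta=|P_*\setminus P_0|$.

Consider the $j$'th wide step, of width $v_j$, taken from a set $T_j$ with $s_j=|C_{T_j}(u)|$. The palette $P_*$ was not light at this step, and $m_{T_j}(P_*)\ge m$. Thus $\delta\ge v_jm/(2s_j)$. Since $s_j\le2^{1-j}|C_S(u)|$,
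$$\sum_jv_j\le\frac{2\delta}{m}\sum_js_j\le4\,|C_S(u)|\,\frac{\delta}{m}.\tag{3}$$

*Effect on the other labels.* By (i), for each $w\ne u$ the set $Q_w=P_x(u,w)$ is the same for all $x\in S'$. Let
$$\mathcal Q=\{Q_w:w\ne u,\ Q_w\not\subseteq P_0\}.$$
The members of $\mathcal Q$ cover $P_*\setminus P_0$, and each has at most $n^{k-2}$ elements. So $|\mathcal Q|\ge\delta/n^{k-2}$.

Fix $Q\in\mathcal Q$, and let $d_Q$ be the number of labels $w\neq u$ with $Q_w=Q$. None of these labels lies in $R$, because $Q_r\subseteq P_0$ for $r\in R$.

For each $\alpha\in C_{S'}(u)$ there is a labeling $\omega$ with $\omega(u)=\alpha$ and $x^\omega\in S'$. This labeling is a bijection from the labels onto the vertices of the array containing $\alpha$. By (2), exactly $d_Q$ of those vertices $\beta$ satisfy $P(\alpha,\beta)=Q$. If $Q_w=Q$, then every member of $C_{S'}(w)$ is such a $\beta$ for some $\alpha\in C_{S'}(u)$, again by (2). Hence $|C_{S'}(w)|\le m\,d_Q$, and
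$$\sum_{w\notin R\cup\{u\}}\frac1{|C_{S'}(w)|}\ \ge\ \sum_{Q\in\mathcal Q}\frac{d_Q}{m\,d_Q}\ \ge\ \frac{\delta}{m\,n^{k-2}} .$$
Combining this with (3) gives (iii). ∎

The lower bounds rest on the following two propositions.

**Proposition 9.** *Let $X_\theta=A\cos\theta+A'\sin\theta$, where $A,A'\in V$ are not both zero, and let $N$ be a positive integer. Suppose that $X_{\theta+2\pi/N}$ lies in the $\mathbb S_n$-orbit of $X_\theta$ for every $\theta$. Then for each $K$ there are two distinct $\mathbb S_n$-invariant members of $\mathcal P_K(V)$ whose moments of order less than $KN$ agree. In particular, $\operatorname{sep}(\mathbb S_n,V)\ge N$.*

**Proof.** Let $\mu_\theta$ be the average of the uniform measures on the orbits of $X_{\theta+2\pi j/(KN)}$, for $j=0,\dots,K-1$. By hypothesis, $\mu_\theta$ has period $2\pi/(KN)$ in $\theta$. For a polynomial $F$, the function $\theta\mapsto\int F\,d\mu_\theta$ is a trigonometric polynomial of degree at most $\deg F$. Its frequencies are multiples of $KN$, so it is constant when $\deg F<KN$.

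The curve $X_\theta$ takes infinitely many values, while $\mu_0$ has finite support. Hence $\mu_\theta\ne\mu_0$ for some $\theta$. For $K=1$ these are the uniform measures on two different orbits, and all invariants of degree less than $N$ agree on those orbits. ∎

**Proposition 10.** *Let $k\ge2$ and $\lambda_1=n-k$. Let $p_1,\dots,p_k$ be distinct primes with $p_i\ge k+2$ and $\sum_ip_i\le n$. Let $g=c_1\cdots c_k$ be a product of disjoint cycles of these lengths. Then $g$ has an eigenvalue on $S^\lambda\otimes\mathbb C$ that is a root of unity of order $p_1\cdots p_k$.*

**Proof.** The conjugate partition $\lambda'$ has $n-k$ parts. The numbers $\lambda'_i-1$ are nonnegative and nonincreasing, and they sum to $k$. So for $j\le n-k$, the first $j$ parts of $\lambda'$ sum to at least $j+\min(j,k)$. This says that $\lambda'$ dominates $(2^k,1^{n-2k})$.

Let $H_i$ be the symmetric group on the support of $c_i$, and choose a transposition $t_i\in H_i$. By Young's rule, $S^{\lambda'}$ contains a nonzero vector fixed by $t_1,\dots,t_k$. Since $S^\lambda\cong S^{\lambda'}\otimes\operatorname{sgn}$, there is a nonzero $z\in S^\lambda$ with $t_iz=-z$ for all $i$.

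Decompose $S^\lambda\otimes\mathbb C$ into irreducible representations of $H_1\times\dots\times H_k$. Choose a summand $W_1\otimes\dots\otimes W_k$ in which $z$ has a nonzero component. Each $t_i$ negates this component, so no $W_i$ is trivial.

No $W_i$ is the sign representation either. Indeed, $S^\lambda$ embeds in $\mathbb R^{\mathcal I}$. Because $p_i\ge k+2$, each tuple in $\mathcal I$ is fixed by a transposition in $H_i$. Thus $\sum_{h\in H_i}\operatorname{sgn}(h)h$ annihilates $\mathbb R^{\mathcal I}$.

Since $p_i\ge5$, every irreducible representation of $H_i$ other than these two is faithful. Hence $c_i$ has an eigenvalue $\zeta_i\ne1$ on $W_i$, necessarily of order $p_i$. The product $\zeta_1\cdots\zeta_k$ is the required eigenvalue of $g$. ∎

## Appendix B: Proofs

**Proof of Theorem 1.** Composing with a linear map does not increase degree. By Proposition 7 we may therefore assume that $Z\subset\mathbb R^{\mathcal I}$ satisfies (1). Put $D=5(L+1)n^k$.

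It suffices to show that for every nonempty $S\subseteq Z$, some polynomial of degree at most $D$ is nonzero at exactly one point of $S$. For if interpolation failed, there would be a nonzero $\eta\colon Z\to\mathbb R$ with $\sum_z\eta(z)F(z)=0$ whenever $\deg F\le D$. Taking $S$ to be the support of $\eta$ would give a contradiction.

Start from $S_0=S$. In round $t=1,\dots,n$, choose $u_t\notin\{u_1,\dots,u_{t-1}\}$ to minimize $|C_{S_{t-1}}(u_t)|$. Apply Proposition 8 to $S_{t-1}$ with $R=\{u_1,\dots,u_{t-1}\}$ and $u=u_t$, and call the result $S_t$. All coordinates are constant on $S_n$, so $S_n$ is a single point.

To a step that selects the value $a$ at coordinate $\mathbf i$, associate the factor $\prod_{a'\ne a}(x_{\mathbf i}-a')$. Here $a'$ runs over the other values of that coordinate on the current set. The product of all these factors is nonzero at the point of $S_n$ and vanishes on the rest of $S$. Its degree is the sum of $v-1$ over the widths $v$ of all steps.

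*Narrow steps.* By Proposition 8(ii), the product of their widths is at most $|Z|\le L\,n!$. The function $(v-1)/\ln v$ is increasing for $v>1$, and $4B\ge\max(n,8)$. The narrow steps therefore contribute at most
$$\frac{4B}{\ln(4B)}\ln(L\,n!)\le4B\Big(n+\frac{L-1}{2}\Big)\le(L+3)\,n^k,$$
where we used $\ln n!\le n\ln n$, $\ln L\le L-1$, $\ln8>2$ and $n\ge2$.

*Wide steps.* Put $\rho_t(w)=|C_{S_{t-1}}(w)|/|C_{S_t}(w)|\ge1$. By Proposition 8(iii) and the choice of $u_t$, the wide steps contribute at most
$$4n^{k-2}\sum_{t<t'}\rho_t(u_{t'}).$$
For each label $w$ the product $\prod_t\rho_t(w)$ telescopes and is at most $Ln$. Hence
$$\sum_t(\rho_t(w)-1)\le\prod_t\rho_t(w)-1<Ln .$$
It follows that $\sum_{t<t'}\rho_t(u_{t'})\le\binom n2+Ln^2$, and the wide steps contribute at most $(4L+2)n^k$.

The two contributions add up to at most $5(L+1)n^k$. ∎

**Proof of Theorem 2.** (a) Let $x$ and $y$ lie in different $G$-orbits. Apply Theorem 1 with $L=2$ to the union of their $\mathbb S_n$-orbits. This gives a polynomial of degree at most $15n^k$ that equals 1 on $Gx$ and 0 on $Gy$. Its average over $G$ is an invariant with the same values on these two orbits.

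(b) By the prime number theorem there are $k$ distinct primes $p_i\le n/k$ with $p_i=(1-o(1))n/k$. For large $n$ they are all at least $k+2$. Put $N=p_1\cdots p_k$. Proposition 10 gives $g\in\mathbb S_n$ and a nonzero $z\in V\otimes\mathbb C$ with $gz=\zeta z$, where $\zeta$ has order $N$. Replacing $g$ by a power, we may take $\zeta=e^{2\pi\mathrm i/N}$. Then $X_\theta=\operatorname{Re}(e^{\mathrm i\theta}z)$ satisfies $gX_\theta=X_{\theta+2\pi/N}$, and Proposition 9 applies.

(c) The upper bound is a case of (a). For the lower bound let $p=\lfloor(n-1)/2\rfloor$ and $q=p+1$. Then $p$ and $q$ are coprime, $p+q\le n$, and $pq\ge n(n-2)/4$. Take two disjoint sets of vertices indexed by $\mathbb Z_p$ and $\mathbb Z_q$. Define $X_\theta$ by giving the edge between $a\in\mathbb Z_p$ and $b\in\mathbb Z_q$ the weight
$$\cos\big(\theta+2\pi a/p+2\pi b/q\big),$$
and all other edges weight zero. By coprimality, suitable cyclic shifts of the two sets add $2\pi/(pq)$ to $\theta$. Proposition 9 applies with $N=pq$. ∎

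**Proof of Corollary 3.** A monomial of degree $D$ corresponds to a multigraph on $[n]$ with $D$ edges. Summing the monomial over $\mathbb S_n$ gives the weighted count of injective maps from this multigraph. Such sums span the invariants.

By Möbius inversion over partitions of the vertex set, an injective count is a linear combination of homomorphism counts of quotients. Quotients with loops contribute zero, since the diagonal of $x$ is zero. The other counts factor over connected components. So the patterns in the statement determine every invariant of degree at most $15n^2$.

Conversely, $\hom(H,\cdot)$ is an invariant of degree at most $|E(H)|$. Both claims now follow from Theorem 2(c). ∎

**Proof of Corollary 4.** Fix $\varepsilon>0$, a $G$-invariant norm on $W$, and a compact set $\Omega\subset V$, which we may enlarge to be $G$-invariant.

For $z\in\Omega$, Theorem 1 with $L=1$ gives a polynomial map of degree at most $10n^k$ that agrees with $f$ on $Gz$. Averaging over $G$ makes it equivariant without changing its values on $Gz$. Write the result as $E^z=\sum_ja^z_jE_j$. The function
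$$\psi_z(x)=\max\big(0,\ \varepsilon-\|E^z(x)-f(x)\|\big)$$
is continuous and invariant, and it is positive at $z$. By compactness, finitely many of these functions have a positive sum on $\Omega$. Divide each of them by this sum to obtain functions $\varphi_z$. Then $\sum_z\varphi_zE^z$ is within $\varepsilon$ of $f$ on $\Omega$.

The coefficient $\sum_za_j^z\varphi_z$ of $E_j$ is continuous and invariant. By Theorem 2(a), the fibers of $J$ are the $G$-orbits. Since $\Omega$ is compact, the coefficient is a continuous function of $J(x)\in J(\Omega)$. ReLU networks with one hidden layer approximate continuous functions uniformly on compact sets (Leshno et al., 1993). As the $E_j$ are bounded on $\Omega$, the result follows. ∎

**Proof of Theorem 5.** *Upper bound.* If $\Gamma$ contains translations, first subtract the centroid. This is a linear operation, and it reduces the problem to $O(d)$ or $SO(d)$. Write $\gamma(Y)=Y^\top Y$, and recall that two clouds have the same Gram matrix exactly when they differ by an orthogonal map.

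Let $Y$ and $Y'$ be inequivalent. If $\gamma(Y)$ and $\gamma(Y')$ lie in different $\mathbb S_n$-orbits, then Theorem 2(a) with $k=2$, composed with $\gamma$, gives a separating invariant of degree at most $30n^2$.

Otherwise $\Gamma=SO(d)$, and after relabeling $Y'=QY$ with $Q\in O(d)$ and $\det Q=-1$. The cloud $Y$ has rank $d$, since otherwise a reflection would fix it and the two clouds would be equivalent. So $d\le n$, and there is a set $A$ of $d$ columns with $\det Y_A\ne0$. By Theorem 1, some polynomial $F$ of degree at most $10n^2$ equals 1 at $\gamma(Y)$ and 0 on the rest of its orbit. Define
$$\Phi(U)=\sum_{\pi\in\mathbb S_n}F(\gamma(\pi U))\,\det\big((\pi U)_A\big).$$
This is an invariant of $SO(d)\times\mathbb S_n$ of degree at most $20n^2+n$, and $\Phi(Y')=-\Phi(Y)$.

A permutation contributes to $\Phi(Y)$ only if $\pi Y=Q_\pi Y$ for some $Q_\pi\in O(d)$. We must have $\det Q_\pi=1$, for otherwise $Y'=QQ_\pi^{-1}\pi Y$ would be equivalent to $Y$. Each such permutation contributes $\det Y_A$, and the identity is one of them. So $\Phi(Y)\ne0$, and $\Phi$ separates the two clouds.

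*Lower bound.* Take $p,q$ as in the proof of Theorem 2(c). On the unit circle of a fixed plane, place $p$ points at the angles $a+2\pi i/p$ and $q$ points at the angles $b+2\pi j/q$. Put any remaining point at the origin, and call the cloud $Y_{a,b}$.

Let $F$ be an invariant polynomial. Rotation invariance gives $F(Y_{a,b})=\psi(a-b)$ for some function $\psi$. By permutation invariance, $\psi$ has periods $2\pi/p$ and $2\pi/q$, and hence period $2\pi/(pq)$. Thus $t\mapsto F(Y_{t,-t})=\psi(2t)$ is a trigonometric polynomial of degree at most $\deg F$ with period $\pi/(pq)$. It is constant if $\deg F<2pq$.

On the other hand, the distance between a given point of the first polygon and a given point of the second takes infinitely many values as $t$ varies. So the clouds $Y_{t,-t}$ are not all equivalent, and the separating degree is at least $2pq\ge n(n-2)/2$. ∎

**Proof of Theorem 6.** The difference of two members of $\mathcal P_K(V)$ is supported on at most $2K$ orbits. If it annihilates all polynomials of degree at most $5(2K+1)n^k$, it is zero by Theorem 1. This is the upper bound. The lower bound follows from Proposition 9, applied to the curve in the proof of Theorem 2(b).

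Now let $\mu\ne\nu$ belong to $\mathcal P_K(V)$, and let $D$ be the first order at which their moments differ. Then $D\le M_K(V)$, with equality for some pair. Put $t=1/\sigma$, and let $\mathbb P_0$ be the standard Gaussian measure. Under $\mu$, the rescaled observation $ty$ has the following density with respect to $\mathbb P_0$:
$$\Lambda_\mu(z)=\int e^{t\langle x,z\rangle-t^2\|x\|^2/2}\,d\mu(x)=\sum_\alpha t^{|\alpha|}\,\frac{\mathrm{He}_\alpha(z)}{\alpha!}\int x^\alpha\,d\mu(x),$$
where the $\mathrm{He}_\alpha$ are the multivariate Hermite polynomials.

As $t\to0$, both $\Lambda_\mu$ and $\Lambda_\nu$ tend pointwise to 1, and $t^{-D}(\Lambda_\mu-\Lambda_\nu)$ tends pointwise to a nonzero polynomial $\Psi$. The supports are finite, so there is a constant $C$ such that for $t\le1$,
$$|\Lambda_\mu(z)-\Lambda_\nu(z)|\le Ct^De^{C\|z\|},\qquad\Lambda_\mu(z)\ge C^{-1}e^{-C\|z\|}.$$
The first inequality is Taylor's theorem in $t$. By dominated convergence,
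$$t^{-2D}\int\big(\sqrt{\Lambda_\mu}-\sqrt{\Lambda_\nu}\big)^2\,d\mathbb P_0\ \longrightarrow\ \frac14\int\Psi^2\,d\mathbb P_0>0 .$$
The squared Hellinger distance between the two laws of an observation is therefore $\Theta(\sigma^{-2D})$. The number of independent samples needed to test two simple hypotheses with error at most $1/3$ is within constant factors of the reciprocal of this distance. It is thus $\Theta(\sigma^{2D})$, which proves both sample complexity claims. ∎
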